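# On the oracle complexity of saddle-point problems with smooth subproblems: optimal ε-subgradient methods and an additive bound for conic Lagrangians

Claude

*Autonomous unpublished manuscript*

**Abstract**

Decomposition methods for convex–concave saddle-point problems solve a subproblem, possibly inexactly, in every iteration. We determine how much work this requires in total when the subproblems are convex with Lipschitz gradients, the feasible sets are compact, and only first-order oracle calls are counted. Let $N$ be the cost of solving one subproblem to accuracy $\varepsilon$.

First, let the function be concave and Lipschitz in the coordinating variable, and let $M$ be the iteration bound of the subgradient method in that variable. An ε-subgradient method with averaging then reaches duality gap $\varepsilon$ in $O(M+\sqrt M\,N)$ calls. We prove that this is optimal in high dimension, up to an absolute constant, even among randomized methods.

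Secondly, let the function be linear in a coordinating variable that ranges over an arbitrary compact convex subset of $\mathbb R^m$, as for Lagrangians of non-linear conic programs with bounded multipliers. We give a deterministic method that needs only $O(N+m\log^4(2m))$ calls, whatever the strength of the coupling. Deterministic methods need $\Omega(N+m)$ calls in the worst case.

*Keywords:* Convex programming; Conic programming; Saddle-point problems; Decomposition; Oracle complexity

## 1. Introduction

Let $X\subset\mathbb R^n$ and $Y\subset\mathbb R^m$ be non-empty, convex and compact. We study the problem

$$\min_{x\in X}\ \max_{y\in Y}\ \mathscr L(x,y), \tag{SP}$$

where $\mathscr L$ is continuous on $\mathbb R^n\times Y$ and concave in $y$. Throughout, $X$ has diameter at most $R$, and for every $y\in Y$ the function $\mathscr L(\cdot,y)$ is convex on $\mathbb R^n$ with an $L$-Lipschitz gradient. We put

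$$f(x):=\max_{y\in Y}\mathscr L(x,y),\qquad \theta(y):=\min_{x\in X}\mathscr L(x,y),$$

and look for a pair in $X\times Y$ with $\operatorname{gap}(x,y):=f(x)-\theta(y)\le\varepsilon$.

The minimization that defines $\theta(y)$ is the *subproblem*. In high dimension, the worst-case number of gradients needed to solve it to accuracy $\varepsilon$ is of the order

$$N:=\sqrt{LR^2/\varepsilon}$$

(see [15,16]). We assume that $N\ge1$.

Larsson, Patriksson and Strömberg [11] solve saddle-point problems by taking conditional ε-subgradient steps in one variable and averaging inexact subproblem solutions in the other. (Our variables are oriented as in their Lagrangian example.) Their theory requires the subproblems to be solved exactly in the limit, and they close by asking for schemes that tolerate less exact solutions. For smooth subproblems we address the quantitative question behind theirs: how many subproblems' worth of work does a saddle-point cost?

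Work is measured as follows. A method knows $X$, $Y$ and the constants in the assumptions. In one *call* it selects $y\in Y$ and a point $x$ with $\operatorname{dist}(x,X)\le R$. It receives $\mathscr L(x,y)$, $\nabla_x\mathscr L(x,y)$ and a supergradient of $\mathscr L(x,\cdot)$ at $y$. Computations with known data are exact and are not counted.

We treat two classes of problems.

**(B)** The diameter of $Y$ is at most $D$, and the supergradients returned have norm at most $G$. We put $M:=(GD/\varepsilon)^2$ and assume that $M\ge1$.

**(A)** $\mathscr L(x,y)=y^{\mathrm T}g(x)$ for some $g:\mathbb R^n\to\mathbb R^m$, and the supergradient returned is $g(x)$.

Class (A) covers all functions that are affine in $y$, since one coordinate may be constant on $Y$. Neither class imposes a bound on mixed second derivatives.

**Example 1** (*conic programming*). Let $\mathcal C\subset\mathbb R^{m-1}$ be a closed convex cone with dual cone $\mathcal C^*$, and consider the problem to

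$$\text{minimize } h(x)\quad\text{subject to}\quad c(x)\in-\mathcal C,\quad x\in X. \tag{CP}$$

Here $h$ and the functions $v^{\mathrm T}c$, $v\in\mathcal C^*$, are convex with Lipschitz gradients. Non-linear semidefinite and second-order cone constraints are special cases.

Suppose that (CP) is feasible, with optimal value $h^*$, and has a Lagrange multiplier of norm at most $\rho$. Take $g=(h,c)$ and $Y=\{1\}\times\{v\in\mathcal C^*\mid\|v\|\le\rho+1\}$. Then

$$f(x)=h(x)+(\rho+1)\operatorname{dist}(c(x),-\mathcal C)\ge h^*+\operatorname{dist}(c(x),-\mathcal C),\qquad x\in X,$$

and $\min_X f=h^*$. Thus a gap of at most $\varepsilon$ gives $h(x)\le h^*+\varepsilon$ and $\operatorname{dist}(c(x),-\mathcal C)\le\varepsilon$.

We write $\|\cdot\|$ for the Euclidean norm, $\operatorname{proj}(\cdot,S)$ for the Euclidean projection onto $S$, and $\|y\|_Q^2:=y^{\mathrm T}Qy$. A convex function $\phi$ with an $L$-Lipschitz gradient on $\mathbb R^n$ satisfies [16, Theorem 2.1.5]

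$$\frac1{2L}\|\nabla\phi(u)-\nabla\phi(x)\|^2\le\phi(u)-\phi(x)-\nabla\phi(x)^{\mathrm T}(u-x)\le\frac L2\|u-x\|^2. \tag{1}$$

Section 2 shows that the complexity of class (B) in high dimension is $\Theta(M+\sqrt M\,N)$, and that a scheme of the kind studied in [11] attains it. Section 3 shows that a problem of class (A) costs a constant number of subproblems plus a polylogarithmic number of Jacobians of $g$.

## 2. Optimality of ε-subgradient optimization with averaging

In class (B), solving each subproblem from scratch costs $O(MN)$ calls in total. We first reduce this bound, and then show that no further reduction is possible.

### 2.1. Subproblems with a shared projection centre

Let $\lambda_1=1$, and define $\lambda_j\in(0,1)$ by $(1-\lambda_j)/\lambda_j^2=1/\lambda_{j-1}^2$. Then $1/\lambda_j\ge1/\lambda_{j-1}+1/2$, so $\lambda_j\le2/(j+1)$. Given $y\in Y$ and $x_0=z_0\in X$, the accelerated gradient method in the form of [2] is

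$$\begin{aligned}
p_j&:=(1-\lambda_j)x_{j-1}+\lambda_jz_{j-1},\\
z_j&:=\operatorname{proj}\big(z_{j-1}-(L\lambda_j)^{-1}\nabla_x\mathscr L(p_j,y),X\big),\\
x_j&:=(1-\lambda_j)x_{j-1}+\lambda_jz_j,\qquad j=1,\dots,k.
\end{aligned} \tag{2}$$

Choose $z^0\in X$ and $y^1\in Y$. For $t=1,\dots,T$, run (2) with $y=y^t$ and $x_0=z_0=z^{t-1}$, and put $(x^t,z^t):=(x_k,z_k)$. Then obtain a supergradient $\gamma^t$ of $\mathscr L(x^t,\cdot)$ at $y^t$ and set

$$y^{t+1}:=\operatorname{proj}(y^t+\alpha\gamma^t,Y),\qquad\alpha:=D/(G\sqrt T). \tag{3}$$

The vector $\gamma^t$ is an $\varepsilon_t$-supergradient of $\theta$ relative to $Y$, with $\varepsilon_t=\mathscr L(x^t,y^t)-\theta(y^t)$. No individual error $\varepsilon_t$ is monitored.

**Theorem 2** (upper bound for general saddle functions). *Under* (B), *the averages $\hat x$ and $\hat y$ of $x^1,\dots,x^T$ and $y^1,\dots,y^T$ satisfy*

$$\operatorname{gap}(\hat x,\hat y)\le\frac{GD}{\sqrt T}+\frac{2LR^2}{T(k+1)^2}.$$

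*With $T=\lceil4M\rceil$ and $k=\lceil N/\sqrt M\rceil$, the gap is at most $\varepsilon$ after at most $10M+5\sqrt M\,N$ calls.*

**Proof.** Let $\phi=\mathscr L(\cdot,y^t)$, let $\ell$ be its linearization at $p_j$, and let $u\in X$. By (1), convexity and the projection property,

$$\begin{aligned}
\phi(x_j)&\le(1-\lambda_j)\phi(x_{j-1})+\lambda_j\ell(z_j)+\tfrac12L\lambda_j^2\|z_j-z_{j-1}\|^2\\
&\le(1-\lambda_j)\phi(x_{j-1})+\lambda_j\phi(u)+\tfrac12L\lambda_j^2\big(\|u-z_{j-1}\|^2-\|u-z_j\|^2\big).
\end{aligned}$$

Subtract $\phi(u)$, divide by $\lambda_j^2$ and sum over $j$. This gives

$$\mathscr L(x^t,y^t)-\mathscr L(u,y^t)\le\tfrac12L\lambda_k^2\big(\|u-z^{t-1}\|^2-\|u-z^t\|^2\big).$$

The right-hand sides sum over $t$ to at most $2LR^2/(k+1)^2$. For $y\in Y$, concavity and (3) give

$$\mathscr L(x^t,y)-\mathscr L(x^t,y^t)\le\frac{\|y-y^t\|^2-\|y-y^{t+1}\|^2}{2\alpha}+\frac{\alpha G^2}2,$$

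and these right-hand sides sum to at most $GD\sqrt T$. Add the two sums and apply Jensen's inequality to obtain the bound on the gap. The number of calls is $T(k+1)\le5M(2+N/\sqrt M)$. □

### 2.2. A matching lower bound

Fix $a>0$. For $T\ge2$, define

$$H_T(\xi,\eta):=\min_w\Big\{w_1+\sum_{s=1}^{T-1}\eta_s(w_{s+1}-w_s)+\frac1{2a}\sum_{s=1}^T(\xi_s-w_s)_+^2\Big\}, \tag{4}$$

where $(\cdot)_+$ denotes the positive part and $w\in\mathbb R^T$ is subject to

$$w_1\ge-1,\qquad0\le w_{s+1}-w_s\le a\quad(s<T),\qquad w_T\le w_1+1.$$

The objective is coercive on this set, so the minimum is attained. If $\xi$ or $\eta$ has more components than (4) uses, the others are ignored.

Since $(\xi_s-w_s)_+^2=\min_{\zeta\le w_s}(\xi_s-\zeta)^2$, the function $H_T(\cdot,\eta)$ is the Moreau envelope of a convex function. It is therefore convex, with a $(1/a)$-Lipschitz gradient.

The function $H_T(\xi,\cdot)$ is a minimum of affine functions whose slopes have components in $[0,a]$ with sum at most one. It is therefore concave, with Lipschitz constant $\sqrt{\min\{a,1\}}$. This constant does not grow with $T$, which is essential for the bound.

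**Lemma 3** (later coordinates are invisible). *Let $1\le t<T$ and $\tau>0$. Suppose that $\xi_t<0$, and that*

$$0<\eta_s<2\tau,\qquad\xi_{s+1}<\xi_s-2a\tau,\qquad t\le s<T.$$

*Then $H_T(\xi,\eta)=H_{t+1}(\xi,\eta)$.*

**Proof.** We may assume that $t+1<T$. Truncating a feasible $w$ preserves feasibility and deletes non-negative terms, so $H_T\ge H_{t+1}$.

Conversely, let $w$ attain $H_{t+1}(\xi,\eta)$. Adding a positive constant to all its components preserves feasibility. Optimality therefore gives $\sum_{s\le t+1}(\xi_s-w_s)_+\le a$, and hence $\xi_t\le w_t+a$.

Suppose that $w_{t+1}<\xi_{t+2}$. Then $w_{t+1}<w_t+a$ and $w_{t+1}<0\le w_1+1$, so $w_{t+1}$ alone can be increased. The derivative of the objective in that direction is $\eta_t-(\xi_{t+1}-w_{t+1})/a<0$, a contradiction.

Thus $w_{t+1}\ge\xi_s$ for all $s\ge t+2$. Setting $w_s:=w_{t+1}$ for these $s$ gives a feasible point of (4) with the same objective value. □

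**Theorem 4** (lower bound for general saddle functions). *Let $N\ge8$, and let $K$ be a positive integer with $K\le(M+\sqrt M\,N)/512$. Let $n=m$ be sufficiently large, and let $X$ and $Y$ be the balls about the origin with diameters $R$ and $D$. For every method, possibly randomized, that makes at most $K$ calls, there is a problem of class* (B) *on which its gap is at least $2\varepsilon$ with probability at least $3/4$.*

**Proof.** We construct a random problem, show that each call reveals at most two new coordinates in each block, and then estimate the gap. Put

$$T:=4K,\qquad a:=\frac{16T}{N^2}\le\frac T4,\qquad\sigma:=\frac1{8T},\qquad\tau:=\frac\sigma{2+2a}.$$

Let $(u_1,\dots,u_T)$ and $(v_1,\dots,v_T)$ be independent, uniformly distributed orthonormal systems in $\mathbb R^n$. Define

$$\xi_s(x):=\frac{2\sqrt T}Ru_s^{\mathrm T}x-s\sigma,\qquad\eta_s(y):=\frac{2\sqrt T}Dv_s^{\mathrm T}y+\tau,$$

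and let $\mathscr L_j(x,y):=4\varepsilon H_j(\xi(x),\eta(y))$. The problem is given by $\mathscr L:=\mathscr L_T$. The oracle returns the least-norm supergradient of $\mathscr L(x,\cdot)$, regarded as a function on $\mathbb R^m$.

The gradient in $x$ has Lipschitz constant $16\varepsilon T/(aR^2)=L$. The Lipschitz constant in $y$ is at most $G$ provided that $64T\min\{a,1\}\le M$. This holds because $T\le\max\{M,\sqrt M\,N\}/64$.

Fix the random choices of the method. We may assume that it makes exactly $K$ calls, and we regard its output as query number $K+1$. Consider the auxiliary run in which call $j$ is answered using $\mathscr L_{2j}$. Its $j$th query $(x^j,y^j)$ depends only on the vectors $u_s,v_s$ with $s\le2j-2$.

Given those vectors, each later vector is uniformly distributed on the unit sphere of a subspace of dimension at least $n-T$. Also $\|x^j\|\le3R/2$ and $\|y^j\|\le D/2$. By Chebyshev's inequality, each of the inequalities

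$$\frac{2\sqrt T}R|u_s^{\mathrm T}x^j|<\tau,\qquad\frac{2\sqrt T}D|v_s^{\mathrm T}y^j|<\tau,\qquad j\le K+1,\quad s\ge2j-1, \tag{5}$$

fails with probability at most $9T/((n-T)\tau^2)$. For large $n$, they all hold with probability at least $3/4$.

On this event, Lemma 3 with $t=2j-1$ shows that $\mathscr L=\mathscr L_{2j}$ in a neighbourhood of $(x^j,y^j)$. By induction on $j$, the auxiliary run is the true run.

By (5), the output $\hat x$ has $\xi_s(\hat x)\ge-1/4$ for all $s>T/2$. Some $y\in Y$ has $\eta_s(y)=1$ for every $s$, and for this $y$ the linear terms of (4) sum to $w_T$. Since $w_s\le w_T$,

$$\frac{f(\hat x)}{4\varepsilon}\ge\min_{w\in\mathbb R}\Big\{w+\frac T{4a}\big(-\tfrac14-w\big)_+^2\Big\}=-\frac14-\frac aT\ge-\frac12.$$

On the other hand, some $x\in X$ has $\xi_s(x)\le-1$ for every $s$. The choice $w=(-1,\dots,-1)$ in (4) then shows that $\theta\le-4\varepsilon$ on $Y$. The gap is thus at least $2\varepsilon$.

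Averaging over the random choices of the method yields fixed orthonormal systems with the stated property. □

**Remark 5** (*relations*). Theorem 2 combines familiar tools. In particular, a projection centre is carried from one inner loop to the next in Lan's gradient sliding [10]. The main point of this section is that the resulting term $\sqrt M\,N$ is necessary. For $M=N$, either block alone can be optimized in $O(N)$ calls, whereas the saddle-point needs of the order $N^{3/2}$.

The function (4) builds on the smoothed maxima of Guzmán and Nemirovski [6], and the random embedding follows Woodworth and Srebro [21]. A mixed term also occurs in the complexity of smooth, strongly convex–strongly concave problems with non-linear coupling [18].

## 3. Additive complexity for Lagrangian saddle functions

We now turn to class (A), and first discuss what earlier methods achieve.

Methods that linearize all of $g$ in every iteration need $O(N)$ iterations. See Nesterov [16, Section 2.3] for finite minimax problems and Zhang and Lan [23] for inequality constraints. Lezane et al. [12] obtain the accelerated rate for general compact convex $Y$. A Jacobian costs $m$ calls, however, so linearization in every iteration gives $O(mN)$ calls. Xu [22] combines cutting planes in the multipliers with inexact subproblem solutions, and also obtains a product bound, up to logarithmic factors.

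Primal–dual gradient methods [7] use $O(1)$ calls per iteration. They need a number of iterations of the order $1/\varepsilon$, with a constant that grows with the Jacobian of $g$. This is unavoidable when $m$ is unrestricted [19].

Two recent works are particularly close to ours. Fomin and Gasnikov [5] show that accurate subproblem solutions are unnecessary when one block has low dimension and the other is smooth and strongly convex; they allow any concave dependence on the small block. Karmarkar et al. [9] solve bilinear games between a simplex and a ball or simplex while learning the matrix from rejected steps.

In our setting the Jacobian changes from point to point, and $Y$ has no special geometry. Moreover, $L$ is the smoothness constant of the subproblems themselves. This matters, for example, for the potential energy $\frac12x^{\mathrm T}(\sum_iy_iK_i)x-b^{\mathrm T}x$ of topology optimization [20]. There $L=\max_Y\|\sum_iy_iK_i\|$, which can be smaller than $\max_Y\sum_iy_i\|K_i\|$ by a factor of the order $m$.

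Our method maintains a secant model of the Jacobian. Whenever the model fails, it is corrected, and the square of the error is added to a regularizer in $y$. A determinant argument shows that this happens only about $m$ times, up to logarithms.

The regularizer may become large, but only at those $y$ for which $\nabla_x\mathscr L(\cdot,y)$ varies greatly along the iterates. At such $y$, averaging with earlier iterates lowers $\mathscr L(\cdot,y)$, by (1). We average on all dyadic time scales, so that this gain cancels the added regularization.

### 3.1. Preliminaries

We may assume that $Y$ spans $\mathbb R^m$, since otherwise we work in its span. Choose $m$ points of $Y$ whose determinant has maximal absolute value (a barycentric spanner [3]). Use them as a basis, and transform $g$ accordingly. By Cramer's rule we then have

$$e_1,\dots,e_m\in Y\subset[-1,1]^m, \tag{6}$$

where the $e_i$ are the unit coordinate vectors. In particular, $g$ has a Jacobian $J(x)$, which can be obtained in $m$ calls.

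The method runs in stages. Stage $k\ge2$ starts from a pair $(x^0,y^0)\in X\times Y$ and uses the parameters

$$K:=2^k,\qquad a:=\frac{20}K,\qquad\beta:=\frac1{2k},$$

$$\bar c:=1+\lfloor33k^2m\ln(mK^3)\rfloor,\qquad\delta:=\frac R{K\sqrt{K+\bar c}}.$$

For $1\le t\le K$, let $\pi(t)$ be $t$ minus the largest power of two that divides $t$. Let $I_t$ consist of the positive members of the sequence $t,\pi(t),\pi(\pi(t)),\dots$, which stops at zero. Then $|I_t|\le k$, and each $s\ge1$ equals $\pi(t)$ for at most $k-1$ values of $t$.

A *state* is a tuple $S=(A,Ax,A\bar y,V,\Lambda)$, where $A\ge1$, $x\in X$, $\bar y\in Y$, $V\in\mathbb R^m$, and $\Lambda$ is an affine function on $\mathbb R^n$. Componentwise convex combinations of states are states. Given a positive definite matrix $Q$, put

$$P(V):=\max_{y\in Y}\big\{y^{\mathrm T}V-\tfrac12\|y\|_Q^2\big\},\qquad\Omega(\Lambda):=\min_{u\in X}\big\{\Lambda(u)+2La^2\|u-x^0\|^2\big\}.$$

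At the start of the stage, compute $J(x^0)$ and set

$$S_0:=(1,x^0,y^0,g(x^0),0),\qquad Q:=\frac{LR^2}{mK^2}I,\qquad C_1:=\dots:=C_K:=0\in\mathbb R^{m\times n}.$$

Iteration $t=1,\dots,K$ starts from $S_{t-1}=(A,Ax,A\bar y,V,\Lambda)$ and has four steps.

*Step 1.* Let $z$ attain $\Omega(\Lambda)$. Put $A':=A+a$ and $p=p^t:=(Ax+az)/A'$.

*Step 2.* Let $v$ attain $P(V)$. Put $B:=J(x^0)+\sum_{s\in I_t}C_s$ and $E:=J(p)-B$. The matrix $E$ is unknown, but one call gives $g(p)$ and $E^{\mathrm T}v$. Let $(w,\tilde y)$ be the saddle-point, over $(u,y)\in X\times Y$, of

$$\begin{aligned}
&\Lambda(u)+2La^2\|u-x^0\|^2+a\,v^{\mathrm T}Eu\\
&\qquad+y^{\mathrm T}\big[V+A'g(p)-Ag(x)+aB(u-z)\big]-\tfrac12\|y\|_Q^2.
\end{aligned} \tag{7}$$

A second call gives the linearization $\ell$ of $\mathscr L(\cdot,\tilde y)$ at $p$. Let $z'$ attain $\Omega(\Lambda+a\ell)$.

*Step 3.* For each non-zero $h\in\{w-z,\ z'-w\}$, put $d:=h/\|h\|$ and compute

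$$r:=\frac{g(p+\delta d)-g(p)}\delta-Bd.$$

If $r^{\mathrm T}Q^{-1}r>L$ for one of these, use that pair $(r,d)$ to make the *correction*

$$Q:=Q+\frac{rr^{\mathrm T}}{32Lk^2},\qquad C_s:=C_s+\frac{rd^{\mathrm T}}k\quad(s\in I_t), \tag{8}$$

and return to Step 2.

*Step 4.* Put $x':=(Ax+aw)/A'$ and $V':=V+A'g(x')-Ag(x)$, and set

$$S':=(A',\,A'x',\,A\bar y+a\tilde y,\,V',\,\Lambda+a\ell),\qquad S_t:=(1-\beta)S'+\beta S_{\pi(t)}. \tag{9}$$

We write $S_t=(A_t,A_tx^t,A_t\bar y^t,V_t,\Lambda_t)$. The stage returns $(x^K,\bar y^K)$.

By (1), the vectors computed in Step 3 satisfy

$$0\le y^{\mathrm T}(r-Ed)\le L\delta/2,\qquad y\in Y. \tag{10}$$

With $p^0:=x^0$, the variation of the Jacobian is measured by

$$\Delta_t:=J(p^t)-J(p^{\pi(t)}),\qquad W(y):=\sum_t\|\Delta_t^{\mathrm T}y\|^2.$$

**Lemma 6** (corrections are few). *A stage makes fewer than $\bar c$ corrections, and its final matrix $Q$ satisfies*

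$$\frac12\|y\|_Q^2\le\frac{LR^2}{2K^2}+\frac{W(y)}{32Lk}+\bar cL\delta^2,\qquad y\in Y. \tag{11}$$

**Proof.** Consider the run up to any moment at which at most $\bar c$ corrections have been made. Let sums over iterations, including that in $W$, extend over the iterations begun by then.

Fix $y\in Y$ and put $Z:=\sum_s\|(\Delta_s-C_s)^{\mathrm T}y\|^2$. Initially $Z=W(y)$. In iteration $t$, telescoping gives $\sum_{s\in I_t}(\Delta_s-C_s)=E$. By (10) and $|I_t|\le k$, a correction changes $Z$ by at most

$$-\frac2k(y^{\mathrm T}r)(y^{\mathrm T}Ed)+\frac1k(y^{\mathrm T}r)^2\le\frac{L\delta|y^{\mathrm T}r|-(y^{\mathrm T}r)^2}k\le\frac{L^2\delta^2-(y^{\mathrm T}r)^2}{2k}.$$

Since $Z\ge0$, the sum of $(y^{\mathrm T}r)^2$ over the corrections is at most $2kW(y)+\bar cL^2\delta^2$. Together with (8) and $\|y\|^2\le m$, this proves (11) at the moment considered.

Now apply (11) with $y=e_i$, and use $W(y)\le KL^2R^2$. This gives $Q_{ii}\le KLR^2$. By Hadamard's inequality, $\det Q$ is at most $(mK^3)^m$ times its initial value.

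Each correction, however, multiplies $\det Q$ by

$$1+\frac{r^{\mathrm T}Q^{-1}r}{32Lk^2}>1+\frac1{32k^2}\ge\exp\Big(\frac1{33k^2}\Big).$$

Hence correction number $\bar c$ cannot occur. The stage therefore terminates, and (11) holds at its end. □

**Lemma 7** (an accepted step). *In Step 4, with the current matrix $Q$,*

$$\Omega(\Lambda+a\ell)-P(V')\ge\Omega(\Lambda)-P(V)+\frac L2\|x'-p\|^2-L\delta^2.$$

**Proof.** Put $h_1:=w-z$ and $h_2:=z'-w$. Since Step 3 was passed, (10) gives, for $y',y''\in Y$ and $i=1,2$,

$$\begin{aligned}
a|(y'-y'')^{\mathrm T}Eh_i|&\le a\|h_i\|\big(\sqrt L\,\|y'-y''\|_Q+L\delta/2\big)\\
&\le\tfrac12\|y'-y''\|_Q^2+La^2\|h_i\|^2+\tfrac12L\delta^2.
\end{aligned} \tag{12}$$

We first bound $P(V')$. Let $\tilde V:=V+A'g(p)-Ag(x)+aBh_1$. Since $x'-p=ah_1/A'$ and $A'\ge1$, (1) yields

$$y^{\mathrm T}V'\le y^{\mathrm T}\tilde V+a\,y^{\mathrm T}Eh_1+\tfrac12La^2\|h_1\|^2,\qquad y\in Y.$$

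By (7), $\tilde y$ attains $P(\tilde V)$, while $v$ attains $P(V)$. Using strong concavity twice, we obtain

$$y^{\mathrm T}\tilde V-\tfrac12\|y\|_Q^2\le P(V)+\tilde y^{\mathrm T}(\tilde V-V)-\tfrac12\|\tilde y-v\|_Q^2-\tfrac12\|y-\tilde y\|_Q^2.$$

Furthermore, $\ell(x)\le\mathscr L(x,\tilde y)$ gives

$$\tilde y^{\mathrm T}(\tilde V-V)+a\,\tilde y^{\mathrm T}Eh_1=A'\ell(x')-A\mathscr L(x,\tilde y)\le a\ell(w).$$

Combine these three relations, apply (12) to $a(y-\tilde y)^{\mathrm T}Eh_1$, and maximize over $y$. The result is

$$P(V')\le P(V)+a\ell(w)-\tfrac12\|\tilde y-v\|_Q^2+\tfrac32La^2\|h_1\|^2+\tfrac12L\delta^2. \tag{13}$$

Next, let $q(u):=\Lambda(u)+2La^2\|u-x^0\|^2$. By (7), $w$ minimizes $q(u)+a\ell(u)-a(\tilde y-v)^{\mathrm T}Eu$ over $X$, while $z$ minimizes $q$. Strong convexity and (12) give

$$\begin{aligned}
\Omega(\Lambda+a\ell)&\ge q(w)+a\ell(w)+a(\tilde y-v)^{\mathrm T}Eh_2+2La^2\|h_2\|^2\\
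&\ge\Omega(\Lambda)+2La^2\|h_1\|^2+a\ell(w)-\tfrac12\|\tilde y-v\|_Q^2-\tfrac12L\delta^2.
\end{aligned}$$

Subtract (13), and use $a\|h_1\|\ge\|x'-p\|$. □

The last lemma shows that the averaging in (9) retains at least half of every gain.

**Lemma 8** (dyadic averaging). *Suppose that real numbers $b_t$ and $c_t$ satisfy*

$$b_t\ge(1-\beta)b_{t-1}+\beta b_{\pi(t)}+c_t,\qquad t=1,\dots,K.$$

*Then $b_K\ge b_0+\sum_t\omega_tc_t$, with weights $\omega_t\in[1/2,1]$ that depend only on $k$ and $t$.*

**Proof.** Let $t-\pi(t)=2^j$. For $0\le i<j$ we have $\pi(t-2^i)=t-2^{i+1}$. Hence

$$b_t-b_{\pi(t)}\ge c_t+(1-\beta)\sum_{i<j}\big(b_{t-2^i}-b_{\pi(t-2^i)}\big).$$

By induction on $j$, the left-hand side is at least a combination of the $c_s$, $\pi(t)<s\le t$, with weights in $[(1-\beta)^j,1]$. Take $t=K$, and note that $(1-\beta)^k\ge1/2$. □

### 3.2. Main results

**Proposition 9** (one stage). *Under* (A), *stage $k$ makes at most $m+6K+4\bar c$ calls, and*

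$$\operatorname{gap}(x^K,\bar y^K)\le\frac18\operatorname{gap}(x^0,y^0)+\frac{101LR^2}{K^2}.$$

**Proof.** The initial Jacobian takes $m$ calls. Each pass through Steps 2 and 3 takes at most four calls, and the values $g(x')$ and $g(x^t)$ take two more per iteration. The count follows from Lemma 6.

Fix $y\in Y$, let $\phi:=\mathscr L(\cdot,y)$, and define for a state $S$

$$\Phi(S):=\Omega(\Lambda)-P(V)+y^{\mathrm T}V-A\phi(x).$$

Let $\Phi_t$ be the value of $\Phi(S_t)$ with the matrix $Q$ held at the end of iteration $t$, the initial matrix being used for $t=0$. A correction cannot decrease $\Phi$ at any state.

Since $V'-A'g(x')=V-Ag(x)$, Lemma 7 gives

$$\Phi(S')\ge\Phi_{t-1}+\frac1{2L}\|\nabla\phi(x')-\nabla\phi(p^t)\|^2-L\delta^2. \tag{14}$$

The first three terms of $\Phi$ form a concave function of the state. To treat the last term, put

$$\rho_t:=\|\nabla\phi(p^t)-\nabla\phi(x^t)\|^2,\qquad\sigma_t:=\|\nabla\phi(x^t)-\nabla\phi(x^{\pi(t)})\|^2.$$

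Apply the left inequality of (1) at $x^t$ to the points $x'$ and $x^{\pi(t)}$. The linear terms cancel by (9). As $A',A_{\pi(t)}\ge1$, we get

$$(1-\beta)A'\phi(x')+\beta A_{\pi(t)}\phi(x^{\pi(t)})-A_t\phi(x^t)\ge\frac{1-\beta}{2L}\|\nabla\phi(x')-\nabla\phi(x^t)\|^2+\frac\beta{2L}\sigma_t. \tag{15}$$

The two squared norms involving $x'$ in (14) and (15) sum to at least $\rho_t/2$. Since $1-\beta\ge3/4$, it follows that

$$\Phi_t\ge(1-\beta)\Phi_{t-1}+\beta\Phi_{\pi(t)}+\frac3{16Lk}(k\rho_t+\sigma_t)-L\delta^2.$$

We have $\rho_0=0$ and $\|\Delta_t^{\mathrm T}y\|^2\le3(\rho_t+\sigma_t+\rho_{\pi(t)})$. Each positive index occurs as $\pi(t)$ at most $k-1$ times, so $W(y)\le3\sum_t(k\rho_t+\sigma_t)$. Also $\Phi_0\ge-f(x^0)$. Lemma 8 now yields

$$\Phi_K\ge-f(x^0)+\frac{W(y)}{32Lk}-KL\delta^2. \tag{16}$$

For an upper bound, fix $u\in X$. The inequality $\Lambda(u)+\theta(y^0)\le(A\bar y)^{\mathrm T}g(u)$ holds at $S_0$ and is preserved by both operations in (9). By the definitions of $\Omega$ and $P$,

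$$\Phi_K\le A_K\mathscr L(u,\bar y^K)-\theta(y^0)+2La^2R^2+\tfrac12\|y\|_Q^2-A_K\mathscr L(x^K,y). \tag{17}$$

When (11), (16) and (17) are combined, the terms in $W(y)$ cancel. We are left with

$$A_K\big[\mathscr L(x^K,y)-\mathscr L(u,\bar y^K)\big]\le\operatorname{gap}(x^0,y^0)+\Big(800+\frac12+1\Big)\frac{LR^2}{K^2}.$$

Finally, Lemma 8 with $b_t=A_t$ and $c_t=(1-\beta)a$ gives $A_K\ge1+3Ka/8>8$. Maximizing over $y$ and $u$ completes the proof. □

**Theorem 10** (additive complexity). *There is a deterministic method which, for every problem of class* (A), *finds a pair with gap at most $\varepsilon$ in*

$$O\big(N+m\log^4(2m)\big)$$

*calls. The implied constant is absolute. In particular, it does not depend on $n$, on the shape or size of $Y$, or on the size of $g$ or its Jacobian.*

**Proof.** Compute the Jacobian at any $x^\circ\in X$. Take a saddle-point of $y^{\mathrm T}[g(x^\circ)+J(x^\circ)(x-x^\circ)]$ on $X\times Y$. By (1), its gap in (SP) is at most $LR^2/2$. Regard it as the output of stage 1.

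Run stages $k=2,3,\dots$, each from the output of the preceding one. By Proposition 9 and induction, the gap after stage $k$ is at most $202LR^2/4^k$. Stop at the first $k$ with $4^k\ge202N^2$.

The terms $6K$ in the count of calls sum to $O(N)$. The remaining terms sum to $O(m\log^4(2mN))$. This last expression is $O(m\log^4(2m))$ if $N\le m^2$. Otherwise $m<\sqrt N$, and it is $O(N)$. □

**Example 1** (*continued*). For any closed convex cone $\mathcal C$, a point that is $\varepsilon$-optimal and $\varepsilon$-feasible in (CP) is found with $O(N+m\log^4(2m))$ evaluations of $h$, $c$ and the gradient of the Lagrangian. The multiplier bound enters only through $L$. If $c$ is affine, it does not enter at all.

**Corollary 11** (strongly convex subproblems). *Under* (A), *suppose also that every $\mathscr L(\cdot,y)$, $y\in Y$, is $\mu$-strongly convex, where $0<\mu\le L$ is known. Then a gap of at most $\varepsilon$ is reached in*

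$$O\Big(\big(\sqrt{L/\mu}+m\log^4(2m)\big)\log(2LR^2/\varepsilon)\Big)$$

*calls.*

**Proof.** Start as in Theorem 10. It suffices to show how to halve a known bound $\Gamma$ on the gap of a pair $(\hat x,\hat y)$.

The function $f$ is $\mu$-strongly convex, so its minimizer $x^*$ over $X$ lies within $r:=\sqrt{2\Gamma/\mu}$ of $\hat x$. Apply Theorem 10, with accuracy $\Gamma/2$, on $X':=\{x\in X\mid\|x-\hat x\|\le2r\}$. This takes $O(\sqrt{L/\mu}+m\log^4(2m))$ calls and returns a pair $(x',y')$.

Let $u$ minimize $\mathscr L(\cdot,y')$ over $X'$. Then

$$\tfrac\mu2\|u-x^*\|^2\le\mathscr L(x^*,y')-\mathscr L(u,y')\le f(x')-\mathscr L(u,y')\le\Gamma/2.$$

Thus $\|u-\hat x\|<2r$, so $u$ is also a minimizer over $X$. The gap of $(x',y')$ in (SP) is therefore at most $\Gamma/2$. □

The next result shows that only the logarithmic factor in Theorem 10 can be improved by a deterministic method. Its proof uses a standard resisting oracle (cf. [13,19]).

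**Proposition 12** (both terms are needed). *For $m\ge2$ and sufficiently large $n$, every deterministic method for class* (A) *needs $\Omega(N+m)$ calls in the worst case.*

**Proof.** When $Y$ is a single non-zero point, (SP) is smooth convex minimization, for which $\Omega(N)$ calls are necessary [15].

For the other term, let $K:=\lfloor m/2\rfloor$ and let $Y$ be the unit ball. After rescaling, let $X$ be the ball of radius $\sqrt K$ about the origin. Consider the affine mapping

$$g(x):=2\varepsilon\sqrt K\Big(\sum_{t=1}^K(u_t^{\mathrm T}x)(v_t-v_{t+1})-v_1\Big),\qquad v_{K+1}:=0,$$

where $v_1$ is a fixed unit vector. Suppose that the method makes $K-1$ calls, and regard its output as query $K$.

Upon query $(x^t,y^t)$, choose a unit vector $u_t$ orthogonal to $u_1,\dots,u_{t-1},x^1,\dots,x^t$. If $t<K$, also choose a unit vector $v_{t+1}$ orthogonal to $v_1,\dots,v_t,y^1,\dots,y^t$. Each answer then depends only on vectors already chosen.

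We have $g(\sum_tu_t)=0$, so $\theta\le0$. But $(\sum_tv_t)^{\mathrm T}g(x^K)=-2\varepsilon\sqrt K$, so $f(x^K)=\|g(x^K)\|\ge2\varepsilon$. Hence at least $K$ calls are needed. □

**Remark 13** (*relations*). The comparison of $P$ with $\Omega$ follows Nesterov's excessive gap technique [17], and Step 2 is an extragradient prediction as in [14]. The update of the model is of Broyden's type [4], and the determinant argument is that of the online Newton method [8].

Updating a model upon rejected steps, and using several earlier iterates to amortize those updates, are ideas found for bilinear games in [9]. A pull towards an earlier point pays for gradient errors in Allen-Zhu's method for finite sums [1]. What is specific to the present method is the cancellation between (11) and (16), which holds separately at every $y\in Y$ and so requires no geometric assumption on $Y$.

## 4. Further research

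All our bounds count oracle calls. The method of Section 3 needs the basis in (6), stores a model of the Jacobian, and solves the quadratic saddle-point problems (7) exactly. It is therefore aimed at problems in which evaluating $g$ and the gradient of the Lagrangian dominates the cost. We have not analyzed inexact solutions of (7), and we do not know whether the factor $\log^4(2m)$ can be removed for general $Y$.

The two classes leave two natural questions between them. Theorem 4 requires a large dimension, so it does not determine what randomized methods can achieve for non-linear coupling when $m$ is small. Conversely, we do not know whether problems that satisfy both (A) and (B) can be solved in about $M+N$ calls when $m$ is very large.

Finally, the subproblems that chiefly motivated [11] are combinatorial, and our smoothness assumption excludes them. Lemmas 6 and 8 suggest asking whether dyadic averaging can also compensate for the errors of heuristic subproblem solvers.
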